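# ON AN INVERSE-SQUARE LAW FOR IMPROPER MONOTONE PROBLEMS WITH POLYNOMIAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** Monotone variational inequalities with polynomial data on finite-dimensional polyhedra are studied near the boundary of their solvability set. If a right-hand side is a limit of solvable ones, then a change of size $\sigma$ produces a problem with a solution of norm $O(\sigma^{-2})$, whatever the dimension and the degree. The same estimate holds for Popov's auxiliary mapping under any jointly monotone polynomial parametrization, provided this mapping is maximal monotone. For this class, Popov's method of optimal correction therefore needs neither attainment nor a priori information. For a continuous, monotone and coercive criterion its gap is $O(\alpha^{1/2})$, and its regularized variant converges to the least-norm solution whenever $\alpha=o(\beta^2)$. For a strongly monotone criterion its error is $O(\alpha^{1/4})$. None of these exponents can be improved. Rates independent of dimension and degree also follow for proximal and Douglas–Rachford iterations on unsolvable problems of this class. The constants depend on the instance.

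**Keywords:** Monotone operators, polynomial variational inequalities, improper optimization problems, optimal correction, Tihonov regularization, infimal displacement vector.

## 1. INTRODUCTION

Let $X=\mathbb R^n$ and $Y=\mathbb R^m$, let $Z\subset X\times Y$ be a nonempty convex polyhedron, and let $A:X\times Y\to Y$. For a parameter $x\in X$, consider the problem of finding $y$ such that

$$(x,y)\in Z,\qquad \langle A(x,y),y'-y\rangle\ge0\quad\text{whenever }(x,y')\in Z. \tag{1}$$

Denote by $\Omega$ the set of parameters for which (1) is solvable. An optimal correction with respect to a monotone criterion $F:X\to X$ is a point $\tilde x$ satisfying

$$\tilde x\in\operatorname{cl}\Omega,\qquad \langle F(\tilde x),x-\tilde x\rangle\ge0\quad\forall x\in\operatorname{cl}\Omega. \tag{2}$$

This formulation is due to Popov [15], who treated equations in reflexive Banach spaces. It comes from the theory of improper problems [8]. Popov associates with (1) a monotone mapping $G$ with domain $\Omega$ and approximates $\tilde x$ by solutions of

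$$\alpha G(x)+\beta x+F(x)\ni0,\qquad \alpha>0,\ \beta\ge0. \tag{3}$$

If $F$ is strongly monotone, $\beta=0$ and $\tilde x\in\Omega$, the error is $O(\alpha)$. The hard case is $\tilde x\notin\Omega$, which occurs already for quadratic mappings [11]. In this case [15] gives no rate. To choose $\alpha$ and $\beta$, it requires a function $\omega$, known in advance, such that

$$\forall\sigma\in(0,1]\quad\exists x\in\Omega\quad\exists b\in G(x):\qquad \|x-\tilde x\|<\sigma,\quad\|b\|<\omega(\sigma). \tag{4}$$

The same quantity governs iterative methods for unsolvable problems. Their normalized iterates converge to the least correction [14], but the known rates involve the norm of a point at which this correction is attained or nearly attained [2], [13]. In [12], escape rates of regularization paths are derived from the asymptotic shape of a given feasible set.

For polynomial data, the Łojasiewicz inequality gives $\omega(\sigma)=O(\sigma^{-N})$ with $N$ depending on the dimension and the degree. Such dependence is typical. Hölder exponents of error bounds deteriorate exponentially for convex quadratic and polynomial systems [21], [5] and for matrix inequalities [20]. Renegar's bounds on solutions [16] have fixed exponents, but they concern linear conic problems and measure the distance to ill-posedness under perturbations of all the data, including the matrix.

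We prove that *for monotone polynomial data one can always take $N=2$*. More precisely, let $G$ be built from jointly monotone polynomial data and be maximal monotone (Assumptions 1 and 2 below). Then, for $x\in\Omega$ and $x'\in\operatorname{cl}\Omega$ in any fixed ball,

$$\langle b,x'-x\rangle\le c\sqrt{1+\|b\|}\qquad\forall b\in G(x). \tag{5}$$

This yields (4) with $\omega(\sigma)=c\sigma^{-2}$, the sharp orders of convergence of (3), and the exact universal relation between $\alpha$ and $\beta$. For corrections of the right-hand side, maximality is automatic. The result then covers all convex polynomial programs with polynomial constraints and all monotone polynomial complementarity problems, with no constraint qualification.

Three tools are adapted from earlier work. Lemma 2 follows Belousov's theory of convex polynomial inequalities [4]. The first step of Lemma 4 is the quadratic lower bound used for convex polynomials in [1], [19]. Lemma 5 is a form of facial reduction [6].

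Section 2 contains the assumptions and the facts we use. Estimate (5) and the inverse-square law are proved in Section 3. Sections 4 and 5 treat the method (3) without and with regularization. Section 6 deals with iterations, and Section 7 with sharpness.

## 2. DEFINITIONS AND AUXILIARY CONSTRUCTIONS

All spaces are Euclidean. We write $N_S$ for the normal cone mapping of a convex set $S$, $\operatorname{rec}S$ for its recession cone, and $\operatorname{aff}S$ for its affine hull. The *direction space* of $S$ is the subspace parallel to $\operatorname{aff}S$. The letters $c,c_1,c_2$ denote positive constants that may change from line to line. They may depend on the data and on a radius $R$ fixed in the statement.

We use the following known facts.

1. The domain and the range of a maximal monotone mapping have convex closures and contain the relative interiors of these closures [18, Theorem 12.41]. For such a set $W$ we write $\operatorname{ri}W=\operatorname{ri}\operatorname{cl}W$.

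2. If $T$ is continuous and monotone on a nonempty closed convex set $S$, then $T+N_S$ is maximal monotone [18, Example 12.48].

3. Let $M$ be maximal monotone, let a subspace $L$ meet the relative interior of its range, and let $\Pi$ be the orthogonal projection onto $L$. Then $w\mapsto\Pi M^{-1}(w)$ is maximal monotone on $L$ [18, Theorem 12.43].

4. For every matrix $H$ there is $c$ such that $\operatorname{dist}(z,\{d:Hd\le0\})\le c\|(Hz)_+\|$ for all $z$ [9].

5. If a subspace $L$ misses a nonempty relatively open convex set $U$, then there is $d\perp L$ with $\langle w,d\rangle<0$ on $U$ [17, Theorem 11.2].

**Assumption 1.** The mapping $A$ is polynomial, and there is a polynomial mapping $B:X\times Y\to X$ such that $C=(B,A)$ is monotone on $Z$.

Define

$$G(x)=\{b\in X:\ (b,0)\in C(x,y)+N_Z(x,y)\ \text{ for some }y\}.$$

This mapping is monotone. Its domain is $\Omega$, because the normal cone to a slice of a polyhedron is the projection of the normal cone to the polyhedron. For $Z=X\times Y$ it is the mapping $G_{AB}$ of [15].

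**Assumption 2.** The mapping $G$ is maximal monotone.

Unlike [15], we do not require $\Omega$ to have interior points.

The basic example is the *correction of the right-hand side*. Let $T$ be polynomial and monotone on a polyhedron $Q\subset Y$. Put $X=Y$, $Z=X\times Q$, $A=T(y)-x$ and $B=y$. Then $G=(T+N_Q)^{-1}$, so both assumptions hold, and $G(x)$ is the solution set of (1). In particular, consider a program $\min\{f(u):u\in U,\ g(u)\le0\}$, where the polynomials $f,g_1,\dots,g_s$ are convex on a polyhedron $U$. It corresponds to

$$T(u,\lambda)=\Big(\nabla f(u)+\sum_i\lambda_i\nabla g_i(u),\ -g(u)\Big),\qquad Q=U\times\mathbb R^s_+ .$$

Here $x$ tilts the objective and shifts the constraints.

It is convenient to write every $G$ in a similar form. Let $T$ be polynomial and monotone on a nonempty polyhedron $S$ in a space $E$. Let $L\subset E$ be a subspace with orthogonal projection $\Pi$. Put

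$$M=T+N_S,\qquad W=M(E),\qquad G_S(w)=\Pi M^{-1}(w)\quad(w\in L). \tag{6}$$

The mapping $G_S$ is monotone on $L$. Under Assumption 1 we have $G=G_S$ for

$$E=X\times Y\times X,\qquad S=Z\times X,\qquad T(x,y,b)=(B(x,y)-b,\ A(x,y),\ x),$$

where $L=\{0\}\times\{0\}\times X$ is identified with $X$.

This form gives a simple test: *Assumption 2 follows from Assumption 1 if $A(Z)$ is a neighbourhood of the origin.* Indeed, the projection of $W$ onto $L^\perp=X\times Y$ contains $X\times A(Z)$. Hence the projection of $\operatorname{ri}W$ is a convex set whose closure is a neighbourhood of the origin, and so it contains the origin. Thus $L$ meets $\operatorname{ri}W$, and Fact 3 applies.

## 3. THE MAIN ESTIMATE

Until Theorem 1 we work with arbitrary data (6). Let $V$ be the direction space of $S$. For $z\in S$ the quadratic form

$$q_z(e)=\langle T'(z)e,e\rangle,\qquad e\in V,$$

is nonnegative. This follows from monotonicity on $\operatorname{ri}S$, and by continuity on all of $S$. Let $K\subset V$ be the common kernel of these forms, and let $P$ be the orthogonal projection of $E$ onto $K^\perp$. Put

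$$D=K\cap\operatorname{rec}S,\qquad h_d(z)=\langle T(z),d\rangle .$$

The set $D$ is a polyhedral cone. We shall repeatedly use the fact that a polynomial vanishing on a convex set vanishes on its affine hull.

**Lemma 1.** *Let $d\in D$. For all $z\in\operatorname{aff}S$, $e\in V$ and $t\in\mathbb R$,*

$$h_d(z+td)=h_d(z),\qquad \langle T(z+td)-T(z),e\rangle=-t\,h_d'(z)e. \tag{7}$$

*Moreover, $h_d$ is concave on $S$.*

**Proof:** Since $d$ lies in the kernel of $q_z$,

$$\langle T'(z)d,e\rangle=-\langle T'(z)e,d\rangle=-h_d'(z)e$$

for $z\in S$, and hence for $z\in\operatorname{aff}S$. Taking $e=d$ gives $h_d'(z)d=0$, which proves the first identity. Consequently $h_d'(z+td)e$ does not depend on $t$, and integration gives the second.

For $z,z'\in S$ and $t\ge0$, monotonicity and (7) imply

$$\begin{aligned}0&\le\langle T(z+td)-T(z'),z+td-z'\rangle\\&=\langle T(z)-T(z'),z-z'\rangle+t\,[\,h_d(z)+h_d'(z)(z'-z)-h_d(z')\,].\end{aligned}$$

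The expression in square brackets is therefore nonnegative, which means that $h_d$ is concave. ♦

**Lemma 2.** *Let the polynomials $g_1,\dots,g_s$ be convex on a nonempty polyhedron $S$. For every $R$ there is $R'$ with the following property. If $\|u\|\le R$ and the system*

$$z\in S,\qquad g_i(z)\le u_i\quad(i=1,\dots,s)$$

*is solvable, then it has a solution of norm at most $R'$.*

**Proof:** We use induction on $\dim S$, the case of a point being trivial. Suppose that the least-norm solutions $z_k$ for some bounded sequence $u^k$ satisfy $\|z_k\|\to\infty$. We may assume that $z_k/\|z_k\|\to d\in\operatorname{rec}S$.

Fix $z\in S$ and $t\ge0$, and put $\tau_k=t/\|z_k\|$. By convexity,

$$g_i(z+td)=\lim_k g_i\big((1-\tau_k)z+\tau_kz_k\big)\le g_i(z).$$

A polynomial in $t$ that is convex and bounded above on $[0,\infty)$ is affine. Thus the Hessian form of $g_i$ at $z$, which is nonnegative on $V$, has $d$ in its kernel. It follows that $\gamma_i=g_i'(z)d$ is constant on $\operatorname{aff}S$, and $\gamma_i\le0$.

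Write $S=\{z:\langle a_j,z\rangle\le\beta_j\ \forall j\}$, so that $\langle a_j,d\rangle\le0$ for all $j$. The polyhedron $S'=(S+\mathbb Rd)\cap d^\perp$ has smaller dimension than $S$. The polynomials $g_i$ with $\gamma_i=0$ are invariant along $d$ on $\operatorname{aff}S$. They are convex on $S'$, since any segment in $S'$ can be translated along $d$ into $S$. The reduced system

$$z\in S',\qquad g_i(z)\le u_i^k\quad\text{for all }i\text{ with }\gamma_i=0$$

is solved by the projection of $z_k$ onto $d^\perp$. By induction it has solutions $z_k'$ forming a bounded sequence.

These points satisfy every linear constraint with $\langle a_j,d\rangle=0$. All remaining constraints, linear or not, decrease along $d$ at constant nonzero rates. Hence, for one large $t$ and all $k$, the point $z_k'+td$ solves the original system. This contradicts $\|z_k\|\to\infty$. ♦

The next two lemmas bound $\|Pz\|$ from opposite sides. It appears linearly in the first and quadratically in the second, and this is the source of the square root in (5).

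**Lemma 3.** *For every $R$ there is $c$ such that*

$$\langle w'-w,z\rangle\le c\,(1+\|Pz\|)$$

*whenever $w\in M(z)$, $w'\in\operatorname{cl}W$ and $\|w\|,\|w'\|\le R$.*

**Proof:** After enlarging $R$, it suffices by continuity to consider $w'\in W$. Let $w'\in M(z')$. Then $w'-T(z')\in N_S(z')$, so $h_d(z')\ge\langle w',d\rangle$ for all $d\in D$.

Let $d_1,\dots,d_s$ generate the cone $D$. By Lemma 1 we may apply Lemma 2 to $g_i=-h_{d_i}$. We obtain $z_0\in S$ with $\|z_0\|\le c$ such that the vector $\xi=T(z_0)-w'$ satisfies $\langle\xi,d\rangle\ge0$ on $D$. In particular $\|\xi\|\le c$.

Monotonicity gives $\langle w-T(z_0),z-z_0\rangle\ge0$. Therefore

$$\langle w-w',z\rangle\ge\langle w-T(z_0),z_0\rangle+\langle\xi,z\rangle\ge-c-\|\xi\|\operatorname{dist}(z,D).$$

If $S=\{z:\langle a_j,z\rangle\le\beta_j\ \forall j\}$, then $D=\{d:\ Pd=0,\ \langle a_j,d\rangle\le0\ \forall j\}$. Since $z\in S$, Fact 4 gives $\operatorname{dist}(z,D)\le c(1+\|Pz\|)$. ♦

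**Lemma 4.** *Let $w^\circ\in\operatorname{ri}W$. For every $R$ there are $c_1,c_2>0$ such that*

$$\langle w-w^\circ,z\rangle\ge c_1\|Pz\|^2-c_2$$

*whenever $w\in M(z)$ and $\|w\|\le R$.*

**Proof:** Choose $z_1,\dots,z_r\in S$ such that the kernels of the forms $q_{z_j}$ intersect in $K$. Then $\sum_jq_{z_j}(e)\ge c\|Pe\|^2$ for $e\in V$.

The function $\pi(t)=q_{z_j+t(z-z_j)}(z-z_j)$ is a polynomial of degree at most $\deg T$, and it is nonnegative on $[0,1]$. All norms on a finite-dimensional space are equivalent, so $\int_0^1\pi\ge\kappa\,\pi(0)$ with $\kappa>0$ depending only on $\deg T$. Hence

$$\begin{aligned}\langle w-T(z_j),z-z_j\rangle&\ge\langle T(z)-T(z_j),z-z_j\rangle=\int_0^1\pi(t)\,dt\\&\ge\kappa\,q_{z_j}(z-z_j)\ge\tfrac{\kappa}{2}\,q_{z_j}(z-z_1)-c .\end{aligned}$$

Averaging over $j$, we obtain

$$\langle w-\bar w,z\rangle\ge c_1\|Pz\|^2-c_2,\qquad\text{where }\ \bar w=\frac1r\sum_jT(z_j)\in\operatorname{cl}W. \tag{8}$$

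By Fact 1 we can write $w^\circ=\theta\bar w+(1-\theta)\hat w$ with $0<\theta<1$ and $\hat w\in W$. Let $\hat w\in M(\hat z)$. Then $\langle w-\hat w,z\rangle\ge\langle w-\hat w,\hat z\rangle\ge-c$. Adding this inequality and (8) with weights $1-\theta$ and $\theta$ proves the claim. ♦

We shall need to choose $w^\circ$ in $L$. This can be arranged by changing the polyhedron.

**Lemma 5.** *Suppose that $L\cap W\ne\emptyset$. Then there is a polyhedron $S^*$, on which $T$ is monotone, such that the graph of $G_{S^*}$ contains the graph of $G_S$ and $L$ meets the relative interior of the range of $T+N_{S^*}$.*

**Proof:** We use induction on $\dim S$. If $L$ meets $\operatorname{ri}W$, take $S^*=S$. This includes the case $\dim S=0$, where $W=E$.

Otherwise Fact 5 gives a nonzero $d\perp L$ with $\langle w,d\rangle\le0$ on $W$. Since $T(z)+N_S(z)\subset W$ for all $z\in S$, we have $h_d\le0$ on $S$ and $\langle\nu,d\rangle\le0$ for every normal $\nu$ to $S$. The latter means that $d\in\operatorname{rec}S$. For $z\in S$ the polynomial $t\mapsto h_d(z+td)$ is nondecreasing and bounded above on $[0,\infty)$, so it is constant. Thus $q_z(d)=0$, and $d\in D$.

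Let $w=T(z)+\nu\in L$ with $\nu\in N_S(z)$. Then $0=\langle w,d\rangle=h_d(z)+\langle\nu,d\rangle$, and both terms are nonpositive. Hence

$$h_d(z)=0,\qquad\langle\nu,d\rangle=0. \tag{9}$$

The set $S_0=\{z\in S:h_d(z)=0\}$ is therefore nonempty. It is convex, being the set of maximizers of a concave function. The polynomial $h_d$ vanishes on $\operatorname{aff}S_0$, so $S_0=S\cap\operatorname{aff}S_0$ is a polyhedron. Let $V_0$ be its direction space. By (7) we have $d\in\operatorname{rec}S_0$ and

$$T(z+td)-T(z)\perp V_0\qquad(z\in\operatorname{aff}S_0,\ t\in\mathbb R). \tag{10}$$

Put $S'=(S_0+\mathbb Rd)\cap d^\perp$, so that $\dim S'<\dim S$. Any two points of $S'$ can be moved into $S_0$ by a common translation along $d$. By (10), $T$ is monotone on $S'$.

Take $z,w,\nu$ as in (9), and let $z'\in S'$ be the projection of $z$ onto $d^\perp$. Every $\zeta\in S'$ has the form $\zeta_0+td$ with $\zeta_0\in S_0$. By (10) and (9),

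$$\langle w-T(z'),\zeta-z'\rangle=\langle\nu,\zeta-z'\rangle=\langle\nu,\zeta_0-z\rangle\le0 .$$

Thus $w\in T(z')+N_{S'}(z')$. Also $\Pi z'=\Pi z$, because $d\perp L$. So the graph of $G_{S'}$ contains the graph of $G_S$, and the induction hypothesis applies to $S'$. ♦

**Theorem 1.** *Let Assumptions 1 and 2 hold. For every $R$ there is $c$ such that*

$$\langle b,x'-x\rangle\le c\sqrt{1+\|b\|}$$

*whenever $b\in G(x)$, $x'\in\operatorname{cl}\Omega$ and $\|x\|,\|x'\|\le R$.*

**Proof:** Write $G=G_S$ as in Section 2. By Lemma 5 and maximality, $G=G_{S^*}$. We may therefore assume that there is a point $w^\circ\in L\cap\operatorname{ri}W$.

Choose $z$ with $x\in M(z)$ and $\Pi z=b$. The points $x$, $x'$ and $w^\circ$ lie in $L$. Hence Lemma 4 gives

$$c_1\|Pz\|^2\le c_2+\langle x-w^\circ,b\rangle\le c\,(1+\|b\|),$$

and Lemma 3 gives

$$\langle b,x'-x\rangle=\langle z,x'-x\rangle\le c\,(1+\|Pz\|)\le c\sqrt{1+\|b\|}.\qquad ♦$$

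For $x\in\operatorname{ri}\Omega$, let $\delta(x)$ be the minimum of $1$ and the distance from $x$ to the relative boundary of $\operatorname{cl}\Omega$. Let $b_\Omega$ denote the orthogonal projection of a vector $b$ onto the direction space of $\operatorname{cl}\Omega$. If $\Omega$ has interior points, then $b_\Omega=b$.

**Theorem 2** (inverse-square law). *Let Assumptions 1 and 2 hold. For every $R$ there is $c$ with the following properties.*

*(a) If $x\in\operatorname{ri}\Omega$, $\|x\|\le R$ and $b\in G(x)$, then $b_\Omega\in G(x)$ and $\|b_\Omega\|\le c\,\delta(x)^{-2}$.*

*(b) Estimate (4) holds with $\omega(\sigma)=c\,\sigma^{-2}$ at every point $\tilde x\in\operatorname{cl}\Omega$ with $\|\tilde x\|\le R$.*

**Proof:** (a) Replacing $b$ by $b_\Omega$ changes none of the monotonicity inequalities, so $b_\Omega\in G(x)$ by maximality. If $b_\Omega\neq0$, apply Theorem 1 to $b_\Omega$ and to the point $x'=x+\delta(x)b_\Omega/\|b_\Omega\|\in\operatorname{cl}\Omega$. This gives $\delta(x)\|b_\Omega\|\le c\sqrt{1+\|b_\Omega\|}$, and the claim follows.

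(b) Fix $x^\circ\in\operatorname{ri}\Omega$. Put $\theta=\sigma/(1+R+\|x^\circ\|)$ and $x=\tilde x+\theta(x^\circ-\tilde x)$. Then $x\in\operatorname{ri}\Omega$ and $\|x-\tilde x\|<\sigma$. Convexity gives $\delta(x)\ge\theta\,\delta(x^\circ)$, so (a) applies. ♦

For corrections of the right-hand side, $b$ is the solution itself. In the case of a convex polynomial program it includes the Lagrange multipliers.

## 4. HOW FAST THE METHOD CONVERGES

The criterion need not be polynomial.

**Assumption 3.** The mapping $F$ is continuous and monotone on $X$. Moreover, there is $\breve x\in\Omega$ such that $\langle F(x),x-\breve x\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$ in $\Omega$.

This is the condition used in [15]. It holds for every continuous strongly monotone $F$. Under Assumptions 1–3 the left-hand side of (3) is maximal monotone and coercive, so (3) is solvable.

**Lemma 6.** *Let Assumptions 1–3 hold. The solutions $x$ of (3) with $0<\alpha\le1$ and $0\le\beta\le1$ form a bounded set. For every $R$ there is $c$ such that all of them satisfy*

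$$\langle F(x)+\beta x,\ x-x'\rangle\le c\sqrt{\alpha^2+\alpha\|F(x)+\beta x\|}\qquad(x'\in\operatorname{cl}\Omega,\ \|x'\|\le R). \tag{11}$$

**Proof:** Put $b=-\alpha^{-1}(F(x)+\beta x)\in G(x)$ and fix $\breve b\in G(\breve x)$. By monotonicity,

$$\langle F(x),x-\breve x\rangle\le\langle\alpha\breve b+\beta\breve x,\ \breve x-x\rangle\le(\|\breve b\|+\|\breve x\|)\,\|x-\breve x\|.$$

Assumption 3 now gives boundedness. Inequality (11) is the estimate of Theorem 1 multiplied by $\alpha$. ♦

In particular, every cluster point of these solutions as $\alpha,\beta\to0$ solves (2).

**Theorem 3.** *Let Assumptions 1–3 hold, and let $x_\alpha$ solve (3) with $\beta=0$ and $0<\alpha\le1$.*

*(a) For every $R$,*

$$\sup\{\langle F(x_\alpha),x_\alpha-x'\rangle:\ x'\in\operatorname{cl}\Omega,\ \|x'\|\le R\}\le c\,\alpha^{1/2}.$$

*(b) If $F$ is strongly monotone and $\tilde x$ solves (2), then $\|x_\alpha-\tilde x\|\le c\,\alpha^{1/4}$.*

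*(c) If, in addition, $F$ is locally Lipschitz and $F(\tilde x)=0$, then $\|x_\alpha-\tilde x\|\le c\,\alpha^{1/3}$.*

**Proof:** Part (a) follows from (11), since $F(x_\alpha)$ is bounded.

Let $\mu$ be the modulus of strong monotonicity and put $e=\|x_\alpha-\tilde x\|$. By (2) and (11),

$$\mu e^2\le\langle F(x_\alpha)-F(\tilde x),x_\alpha-\tilde x\rangle\le\langle F(x_\alpha),x_\alpha-\tilde x\rangle\le c\sqrt{\alpha^2+\alpha\|F(x_\alpha)\|}.$$

This proves (b). In case (c) we have $\|F(x_\alpha)\|\le ce$. Hence either $e\le\alpha$ or $e^4\le c\,\alpha e$. ♦

Case (c) describes weakly improper problems, for which arbitrarily small corrections suffice.

## 5. TIHONOV'S REGULARIZATION WITHOUT A PRIORI INFORMATION

Substituting $\omega(\sigma)=c\sigma^{-2}$ in [15, Theorem 5] leads to the condition $\alpha=o(\beta^3)$. Estimate (11) gives a weaker condition, which turns out to be exact.

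**Theorem 4.** *Let Assumptions 1–3 hold. Let $x_k$ solve (3) with positive parameters such that $\beta_k\to0$ and $\alpha_k/\beta_k^2\to0$. Then $x_k$ converges to the least-norm solution $\tilde x$ of (2).*

**Proof:** The solution set of (2) is closed and convex, and it is nonempty by Lemma 6. Since

$$\langle F(x_k),x_k-\tilde x\rangle\ge\langle F(\tilde x),x_k-\tilde x\rangle\ge0,$$

inequality (11) gives, for large $k$,

$$\langle x_k,x_k-\tilde x\rangle\le c\sqrt{\alpha_k}/\beta_k\to0 .$$

The sequence is bounded. Each cluster point $x^*$ solves (2) and satisfies $\|x^*\|^2\le\langle x^*,\tilde x\rangle$. Hence $\|x^*\|\le\|\tilde x\|$, and $x^*=\tilde x$. ♦

## 6. ITERATIONS FOR UNSOLVABLE PROBLEMS

Let $J=(I+G^{-1})^{-1}$. Thus $b=Jz$ means that $z=x+b$ with $b\in G(x)$. By Minty's theorem [18, Theorem 12.12], Assumption 2 holds exactly when $J$ is defined everywhere. The range of $I-J$ is $\Omega$. Hence the least-norm point $v$ of $\operatorname{cl}\Omega$ is the infimal displacement vector of $J$, and

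$$\|x-v\|^2\le\|x\|^2-\|v\|^2\qquad\forall x\in\operatorname{cl}\Omega. \tag{12}$$

For corrections of the right-hand side, $J$ is the proximal mapping of $T+N_Q$.

The Douglas–Rachford mapping is covered as well. Let $G_1,G_2$ be built from data $(B_i,A_i,Z_i)$ satisfying Assumptions 1 and 2. Their Douglas–Rachford mapping is the mapping $J$ associated with

$$G(x)=\{p+b:\ a\in G_1(p),\ b\in G_2(p+x),\ a+b=x\},$$

see [7], [3]. It is defined everywhere. This $G$ is obtained from the variables $y=(p,y_1,y_2)$, the constraints $(p,y_1)\in Z_1$ and $(p+x,y_2)\in Z_2$, and the mappings

$$B=B_2+p,\qquad A=(B_1+B_2-x,\ A_1,\ A_2).$$

Here $B_1,A_1$ are evaluated at $(p,y_1)$, and $B_2,A_2$ at $(p+x,y_2)$. These data arise from the product of the two given problems by an invertible linear substitution and the addition of a skew linear mapping. So Assumptions 1 and 2 hold again.

**Theorem 5.** *Let Assumptions 1 and 2 hold. Put $\gamma=1/3$ if $v=0$ and $\gamma=1/4$ otherwise. For a sequence $z_k$ write $x_k=z_k-Jz_k$.*

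*(a) If $z_{k+1}=Jz_k$, then*

$$\Big\|\frac{z_0-z_k}{k}-v\Big\|=O(k^{-\gamma}),\qquad 0\le\|x_k\|-\|v\|=O(k^{-1/6}).$$

*(b) For the Halpern iteration $z_{k+1}=\dfrac{z_0+(k+1)(2Jz_k-z_k)}{k+2}$ one has $\|x_k-v\|=O(k^{-\gamma})$.*

**Proof:** In this proof the constants may also depend on $z_0$.

(a) Since $J$ is nonexpansive, $\|x_k\|$ is nonincreasing. Moreover, $z_{k+1}\in G(x_k)$. Put $\rho_k=\|z_k\|$. Theorem 1 with $x'=v$ gives

$$\rho_{k+1}^2=\langle z_{k+1},z_k-x_k\rangle\le\rho_{k+1}(\rho_k+\|v\|)+c\sqrt{1+\rho_{k+1}}.$$

Therefore

$$\rho_{k+1}\le\rho_k+\|v\|+c\,\rho_{k+1}^{-1/2}\qquad\text{if }\rho_{k+1}\ge1. \tag{13}$$

Let $v=0$. Multiply (13) by $\rho_{k+1}^{1/2}$ and use $\rho_k\rho_{k+1}^{1/2}\le\frac23\rho_k^{3/2}+\frac13\rho_{k+1}^{3/2}$. We get $\rho_{k+1}^{3/2}\le\rho_k^{3/2}+c$, which is also true when $\rho_{k+1}<1$. Thus $\rho_k=O(k^{2/3})$.

Let $v\ne0$. The point $(z_0-z_k)/k$ is an average of the $x_i$, so it lies in $\operatorname{cl}\Omega$. Hence $\rho_k\ge k\|v\|-\rho_0$. Summing (13) gives $\rho_k\le k\|v\|+O(\sqrt k)$, and the first claim follows from (12).

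For the second claim, take $b\in G(x)$ with $\|x-v\|<\sigma$ and $\|b\|<c\sigma^{-2}$, using Theorem 2. Start another orbit at $z_0'=x+b$. Its differences satisfy $\|x_i'\|\le\|x\|\le\|v\|+\sigma$. Since $J$ is firmly nonexpansive,

$$\sum_i\|x_i-x_i'\|^2\le\|z_0-z_0'\|^2\le c\,\sigma^{-4}.$$

Taking the smallest term with $i\le k$, we obtain $\|x_k\|\le\|v\|+\sigma+c\sigma^{-2}k^{-1/2}$. Now put $\sigma=k^{-1/6}$.

(b) Put $\zeta_k=z_k-z_0$. Then $(k+2)\zeta_{k+1}=(k+1)(\zeta_k-2x_k)$. For $k\ge1$ it follows that

$$\zeta_k=-k\bar x_k,\qquad\text{where }\ \bar x_k=\frac{2}{k(k+1)}\sum_{i<k}(i+1)x_i$$

is a convex combination of $x_0,\dots,x_{k-1}$.

We use the standard potential for this iteration [10], [13], namely $U_k=(k+1)(k\|x_k\|^2+\langle x_k,\zeta_k\rangle)$. Direct expansion gives

$$U_k-U_{k+1}=(k+1)(k+2)\big[\langle x_{k+1}-x_k,\zeta_{k+1}-\zeta_k\rangle-\|x_{k+1}-x_k\|^2\big],$$

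which is nonnegative by the monotonicity of $G$. Since $U_0=0$, we have $\|x_k\|^2\le\langle x_k,\bar x_k\rangle$. By induction, $\|x_k\|\le\|x_0\|$.

Apply Theorem 1 to $Jz_k=z_0-k\bar x_k-x_k\in G(x_k)$ with $x'=v$. This yields

$$\|x_k\|^2\le\langle\bar x_k,v\rangle+\frac ck\sqrt{1+k\|\bar x_k\|}. \tag{14}$$

Let $v=0$, and suppose that $\|x_i\|\le N(i+1)^{-1/3}$ for all $i<k$, where $N\ge1$. Then $\|\bar x_k\|\le2N(k+1)^{-1/3}$. By (14), $\|x_k\|^2\le c\sqrt N\,(k+1)^{-2/3}$ with $c$ independent of $N$. For large $N$ the induction closes.

For arbitrary $v$ put $\varepsilon_k=\|x_k\|^2-\|v\|^2$. By (14),

$$\varepsilon_k\le\tfrac12\big(\|\bar x_k\|^2-\|v\|^2\big)+c\,(k+1)^{-1/2}.$$

Suppose that $\varepsilon_i\le N(i+1)^{-1/2}$ for all $i<k$. Convexity of the squared norm and the inequality $\sum_{j=1}^k\sqrt j\le k\sqrt{(k+1)/2}$ give

$$\varepsilon_k\le(N/\sqrt2+c)(k+1)^{-1/2}.$$

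Again the induction closes for large $N$, and (12) completes the proof. ♦

## 7. SHARPNESS OF THE ESTIMATES

**Example 1** (the exponents $2$ and $1/3$). The program $\min\{-u:\ u^2\le s\}$ corresponds to

$$T(u,s,\lambda)=(2\lambda u-1,\ -\lambda,\ s-u^2),\qquad\lambda\ge0 .$$

Every right-hand side $x=(\xi_1,\xi_2,\xi_3)$ with $\xi_2<0$ is solvable, so $0\in\operatorname{cl}\Omega$. If $\|x\|\le1/4$, any solution satisfies

$$\lambda=-\xi_2>0,\qquad u=\frac{1+\xi_1}{2\lambda},\qquad s=u^2+\xi_3\ge\frac1{32\|x\|^2}. \tag{15}$$

Thus Theorem 2 is sharp, and so is Theorem 1, which implies it.

For $F(x)=x$ we have $-x_\alpha/\alpha\in G(x_\alpha)$. Hence $\|x_\alpha\|^3\ge\alpha/32$ for small $\alpha$, and Theorem 3(c) is sharp.

The value $\gamma=1/3$ in Theorem 5 is also exact. For the Halpern iteration the proof gave $\|Jz_k\|=O(k^{2/3})$, so (15) implies $\|x_k\|\ge ck^{-1/3}$ for large $k$. For the proximal iteration, (15) and $x_k\to0$ give $s_{k+1}-s_k=\lambda_{k+1}\sim1/(2\sqrt{s_{k+1}})$. Hence $s_k\sim(3k/4)^{2/3}$. We do not claim that the other exponents in Theorem 5 are sharp.

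**Example 2** (the exponents $1/2$ and $1/4$). Let $p\ge2$ be even. Put $x=(\xi,\eta)$, $y=(u,s,\lambda)$, $Z=\{\xi\ge0,\ \lambda\ge0\}$ and

$$B=(-u^2,\,-\lambda),\qquad A=(2\xi u+s-1,\ \ p\lambda s^{p-1}-u,\ \ \eta-s^p).$$

The quadratic form of the Jacobian of $(B,A)$ equals $2\xi e_u^2+p(p-1)\lambda s^{p-2}e_s^2$, which is nonnegative on $Z$. Fixing $\xi=1$ and $s=1/2$, one sees that $A(Z)$ is a neighbourhood of the origin. So Assumptions 1 and 2 hold.

The set $\Omega$ lies in the nonnegative quadrant and contains all points with $\xi>0$ and $0<\eta<1$. For $F(x)=(1+\xi,\eta)$ we therefore have $\tilde x=0$, and $x_\alpha\to0$ by Theorem 3.

For small $\alpha$ we have $s^p\le\eta<1$. Then (1) forces $\xi,u,\lambda,s>0$ and $\eta=s^p$. Inclusion (3) becomes $\alpha u^2=1+\xi$, $\alpha\lambda=\eta$. Consequently

$$\xi=\frac{1-s}{2u}\sim\frac{\sqrt\alpha}{2},\qquad\eta^{\,2-1/p}=\frac{\alpha u}{p}\sim\frac{\sqrt\alpha}{p}.$$

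The gap $\langle F(x_\alpha),x_\alpha\rangle$ is at least $\xi$, so Theorem 3(a) is sharp. The error is of order $\alpha^{p/(4p-2)}$. Since $p$ is arbitrary, no exponent larger than $1/4$ is valid in Theorem 3(b) for the whole class.

**Example 3** (the condition $\alpha=o(\beta^2)$). Put $x=(\xi,s)$, $y=u$, $Z=\{\xi\ge0\}$ and

$$B=(-u^2,\,-u),\qquad A=2\xi u+s-1 .$$

The quadratic form of the Jacobian is $2\xi e_u^2$, and $A(Z)=\mathbb R$. So Assumptions 1 and 2 hold, and $\operatorname{cl}\Omega=\{\xi\ge0\}$.

Let $F(x)=(1+\xi,\ s-\bar s)$, where $\bar s$ is the projection of $s$ onto $[-1,1]$. Assumption 3 holds. The solution set of (2) is $\{0\}\times[-1,1]$, and its least-norm point is $0$.

If a solution of (3) has $|s|<1$, then $\xi,u>0$, $\alpha u^2=1+(1+\beta)\xi$ and $\beta s=\alpha u$. Hence $s\ge\sqrt\alpha/\beta$. Convergence to $0$ therefore forces $\alpha/\beta^2\to0$. Thus the condition of Theorem 4 is necessary for a choice of parameters that serves the whole class.

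**Example 4** (the role of polyhedra). Let $p>2$ be an integer. Take the constant mapping $T=(-1,0)$ on the convex semialgebraic set

$$Q=\{(u,s):\ s\ge0,\ u\le s^{1-1/p}\}.$$

For a small right-hand side $x=(\xi_1,\xi_2)$, a solution exists exactly when $\xi_2<0$. It satisfies

$$s=\left(\frac{(1-1/p)(1+\xi_1)}{|\xi_2|}\right)^{p}\ge c\,\|x\|^{-p}.$$

So no universal exponent exists once polyhedra are replaced by arbitrary convex semialgebraic sets.
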